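# Decentralized Scheduling of Multi-Hop Networks with End-to-End Deadlines and Hard Link Capacities: What Are Control Messages Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fixed multi-hop network with unreliable links and end-to-end deadlines, whose traffic and per-slot link capacities are scaled by $N$. The decentralized policy of Singh and Kumar comes within $O(\sqrt N)$ per slot of the linear programming bound on weighted timely-throughput. We ask how much of this loss arises because the nodes do not talk to each other.

In a *silent* policy, a node sees only its own arrivals, receptions and acknowledgments. In a *messaging* policy, nodes also send free messages of unlimited length along the data links, one hop per slot. In both cases the nodes know the model and share a clock and a random seed. Suppose that every unreliable link that has to relay information admits a class of packets that expire on it or that no optimal fluid solution sends over it. We prove that messages are then worth only $O(N^{\theta}\sqrt{\log N})$, where $\theta=(2\rho+1)/(4\rho+4)<1/2$ and $\rho$ is an explicit "relay load." The nodes can say what is needed through the *number* of packets that they send.

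Using networks with prescribed routes, we show that this exponent cannot be lowered for any rational $\rho>0$, and that the hypothesis cannot be dropped. Moreover, every rational number in $(0,1/2)$ is the exponent of the gap between the centralized and silent optima in some such network.

Under the same hypothesis we obtain a dichotomy. The gap between the best silent policy and the linear programming bound is either $\Theta(\sqrt N)$ or $O(N^{1/2-\eta})$ for some $\eta>0$, and a deterministic least-squares condition determines which. No uniqueness or non-degeneracy of the linear program is assumed.

**Index Terms.** Communication networks, timely-throughput, decentralized control, signaling, asymptotic optimality.

## I. Introduction

A basic obstacle to meeting deadlines in a multi-hop network is that a node's best decision depends on the state of other nodes, and that news of this state must cross the very network being controlled. Singh and Kumar [1] showed that the obstacle disappears under *average* resource constraints. Each packet can then be scheduled on its own against fixed prices. Under *hard* per-slot link capacities they truncate this policy, and lose $O(\sqrt N)$ per slot when traffic and capacities are of order $N$.

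To see what might be lost, suppose that Node 1 sends a random number $X$ of packets towards a bottleneck of capacity $N$. One slot later, Node 2 must divide its own link between a valuable flow that also needs the bottleneck and a cheaper flow that does not. It should send exactly $N-X$ valuable packets. If it is told $X$, nothing is lost. If it knows nothing about $X$, the loss is of order $\sqrt N$.

There is a third possibility. Node 1 can deliberately misroute up to $k$ unrelated packets through Node 2, choosing their number according to $X$. This costs order $k$. Over an unreliable link, Node 2 can distinguish about $\sqrt k$ such numbers, and so learns $X$ to within $\sqrt{N/k}$. Balancing the two terms suggests a loss of $N^{1/3}$.

We show that this exponent is correct, and that the device works in general networks. Under a condition on the unreliable links, any use of control messages along the data links can be imitated by packet counts, at a cost polynomially smaller than $\sqrt N$. We find the worst-case exponent of this cost. We then characterize the networks in this class in which a silent policy can beat the rate of [1].

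Section II describes the results, and Section III reviews earlier work. Sections IV and V give the model and its linear program. Section VI defines the relay load, and Section VII constructs the silent policy. Section VIII proves the dichotomy. Section IX gives the examples and lower bounds, and Section X concludes.

## II. Problem Considered and Main Results

Let $J^s_N\le J^m_N\le J^c_N$ be the optimal weighted timely-throughputs of silent, messaging and centralized policies. All are at most $N\Phi$, where $\Phi$ is the value of the fluid linear program. Write
$$G_N:=N\Phi-J^m_N,\qquad \theta(\rho):=\frac{2\rho+1}{4\rho+4}.$$
The relay load $\rho$ counts, on the most heavily loaded link, the random quantities to be relayed per packet class available for signaling. It is finite, for instance, if all links are reliable. With unrestricted routing, it is finite if each unreliable link can be reached by some flow that does not end at that link's head.

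- *Value of messages* (Theorem 1). If $\rho<\infty$, then $J^m_N-J^s_N=O(N^{\theta(\rho)}\sqrt{\log N})$. If also $G_N=O(N^{\rho/(2\rho+1)})$, the bound improves to $O(N^{\rho/(2\rho+1)}\log N)$.
- *Dichotomy* (Theorem 2). In every network, $G_N$ is either $\Theta(\sqrt N)$ or polynomially smaller, according to an explicit condition. If $\rho<\infty$, the same condition decides the same alternative for $N\Phi-J^s_N$.
- *Sharpness* (Theorem 3). When routes may be prescribed, both exponents in Theorem 1 are best possible for every rational $\rho>0$. With $\rho=\infty$, messages can be worth $\Theta(\sqrt N)$.

All constants depend on the network, which is fixed as $N\to\infty$. Theorem 1 converts a given messaging policy into a silent one. We do not claim that an optimal messaging policy is easy to compute.

## III. Previous Works

The model, the linear program and the truncated policy come from [1], which extends Whittle's relaxation [2] to networks. Tsanikidis and Ghaderi [3] obtain a fraction $1-\epsilon$ of the optimum by probabilistic forwarding when capacities are of order $\epsilon^{-2}$, up to logarithms. This is again the square-root rate.

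Faster rates are known for *centralized* control. For restless bandits they hold under non-degeneracy and stability conditions [4]–[6], and [5], [6] also give converses. Hong et al. [7] obtain a bounded total gap for average-reward weakly coupled MDPs under unichain, non-degeneracy and local stability assumptions. These policies see the whole state. We borrow their idea of responding linearly to fluctuations.

Signaling through control actions goes back to Witsenhausen [8]. Grover, Park and Sahai [9] analyze his problem with quantization and information-theoretic lower bounds, and our examples use the same kinds of tools. Ouyang and Teneketzis [10] determine optimal signaling through routing decisions in a two-queue system. Gamarnik, Tsitsiklis and Zubeldia [11] quantify the value of messages in large load-balancing systems. We are not aware of an earlier bound below $\sqrt N$ on the value of messages in general deadline networks, or of intermediate exponents for them.

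Several other ingredients are known. Our messaging policies have a partially nested information structure [12], [13]. Describing a controller by delay-constrained responses to disturbances is standard in system-level synthesis [14]. Following a simulated system is used in [15]. The signaling code combines modulo precoding [16] with the square-root transformation of binomial counts.

## IV. The System Model

### A. Packets and moves

The network is a finite directed graph. Link $\ell$ can attempt at most $NC_\ell$ packets per slot, where $C_\ell$ is a positive integer. Attempts succeed independently with probability $p_\ell\in(0,1]$.

Flow $f$ has source $s_f$, destination $d_f\ne s_f$, relative deadline $\tau_f\le\Delta$ and weight $\beta_f\ge0$. Its number of arrivals $a_f(t)$ in slot $t$ is a sum of $N$ independent copies of a bounded nonnegative integer variable with mean $A_f>0$. Arrivals are independent across flows and slots. The network starts empty.

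A packet's *state* $\sigma=(f,i,s)$ lists its flow, its node, and the number $s\ge1$ of slots left, including the current one. Its *age* is $\tau_f-s$. Packets in the same state are indistinguishable. In each slot a packet is either discarded or given a *move*. A move holds the packet or attempts it on an outgoing link. Moves of the second kind are called *lanes*, so a lane is a link together with a flow and a time-to-deadline.

Holding is always permitted. The set of permitted lanes is part of the description of the network, which covers both unrestricted routing and prescribed routes. We delete the states that no packet can reach, and the links that have no lane. A node is *active* if a lane starts there. Sources are active. A packet leaves the network when it is delivered, expires, or reaches an inactive node.

Let $\mathcal M$ be the set of moves. Move $e$ starts from state $\sigma(e)$ at node $i(e)$, and succeeds with probability $p_e$, which is $1$ for holding. A failed packet stays at its node. The states following success and failure, when they exist, are $\sigma^+(e)$ and $\sigma^-(e)$, and we say that $e$ *feeds* them. They have one slot fewer left than $\sigma(e)$. Put $\beta_e=\beta_f$ if $e$ is a lane of flow $f$ ending at $d_f$, and $\beta_e=0$ otherwise.

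In slot $t$, $u_e(t)$ packets are given move $e$. The number of successes $y_e(t)$ is the sum of the first $u_e(t)$ terms of an independent Bernoulli$(p_e)$ sequence $\xi_{e,t}$. The stock of the initial state $(f,s_f,\tau_f)$ is $x_\sigma(t)=a_f(t)$. For all other states,
$$x_\sigma(t)=\sum_{\sigma^+(e)=\sigma}y_e(t-1)+\sum_{\sigma^-(e)=\sigma}\big(u_e(t-1)-y_e(t-1)\big).\tag{1}$$
The weighted timely-throughput of a policy is
$$\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T\sum_e\beta_ey_e(t).$$

### B. Information

Before acting in slot $t$, a node *observes* $a_f(t)$ for each flow that starts there. It also observes $y_e(t-1)$ for each lane that starts or ends there, including lanes whose packets expire on arrival. All policies may use memory, the model parameters, the clock and a common random seed.

A *silent* policy uses nothing else. A *messaging* policy may also send an arbitrary error-free message on every link in every slot, which arrives in time for the next slot. A *centralized* policy uses all observations at once.

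Let $\operatorname{dist}(i,j)$ be the directed hop distance. The *cone* of $(j,t)$ consists of the points $(i,t')$ with $t'+\operatorname{dist}(i,j)\le t$. A messaging policy is one whose decision at $(j,t)$ depends only on the seed and the observations in that cone. We will often use the following *nesting property*: a cone that contains an observation of $y_e(t)$ contains the whole cone of $(i(e),t)$.

A *noise source* $c$ is a flow with nonconstant arrivals or a lane with $p_e<1$. Its noise is, respectively,
$$\omega_f(t)=a_f(t)-NA_f,\qquad \omega_e(t)=y_e(t-1)-p_eu_e(t-1).$$
We call $a_f(t)$ and $\xi_{e,t-1}$ the *primitive variables* behind these noises. Each $\omega_c(t)$ has mean zero given the seed and all other primitive variables. It does not depend on the primitive variable behind any other $\omega_{c'}(t')$ with $t'\ge t$. Hence the noises are uncorrelated, and their variances are $O(N)$. Let $\operatorname{dist}(c,j)$ be the least distance to $j$ from a node that observes $c$.

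Throughout, $C$ denotes a positive constant that depends only on the network and may change from line to line. Logarithms are natural.

## V. The Fluid Linear Program

Let $S(t)$ be the vector of slacks in slot $t$. It has a row $x_\sigma(t)-\sum_{\sigma(e)=\sigma}u_e(t)$ for each state, a row $NC_\ell-\sum_{e\text{ on }\ell}u_e(t)$ for each link, and a row $u_e(t)$ for each move. By (1),
$$S(t)=Nb+\sum_c\nu_c\,\omega_c(t)-M_0u(t)-M_1u(t-1)\ge0,\qquad u(0)=0,\tag{2}$$
where the vectors $b,\nu_c$ and the matrices $M_0,M_1$ do not depend on $N$. The entries of $M_1$ are nonpositive. With $M=M_0+M_1$, the linear program of [1], adapted to link capacities and discarding, is
$$\Phi=\max\Big\{\operatorname{val}(z):=\sum_e\beta_ep_ez_e\ :\ b-Mz\ge0\Big\}.\tag{3}$$
Its feasible set is a polytope. Let $\mathcal B$ be the set of rows that are tight in *every* optimal solution.

**Lemma 1.** If a policy earns expected reward $W$ in slots $1,\dots,T$, then $W/T\le N\Phi$ and
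$$\frac1T\sum_{t=1}^T\sum_{r\in\mathcal B}\mathbb ES_r(t)\le C\,(N\Phi-W/T).\tag{4}$$
Also, $N\Phi-J^s_N\le C\sqrt N$.

*Proof.* Put $z=\sum_{t\le T}\mathbb Eu(t)/(NT)$, so that $\operatorname{val}(z)=W/(NT)$. Averaging (2) gives
$$0\le\frac1T\sum_{t\le T}\mathbb ES(t)=N(b-Mz)+\frac{M_1\mathbb Eu(T)}T\le N(b-Mz).$$
Thus $z$ is feasible. For large $C$, the inequality $\sum_{r\in\mathcal B}(b-Mz)_r\le C(\Phi-\operatorname{val}(z))$ holds at every vertex of the polytope, because both sides vanish at optimal vertices. It therefore holds throughout, which gives (4).

The last claim is the truncation bound of [1], whose argument we recall. Fix an optimal $z$. Let each packet in state $\sigma$ independently choose move $e$ with probability $z_e$ divided by the fluid stock of $\sigma$, and discard it with the remaining probability. Without capacities, this earns $N\Phi$ per slot. The load on $\ell$ is a sum of $N$ independent bounded variables, each with mean at most $C_\ell$, so its expected excess over capacity is $O(\sqrt N)$. Discarding the excess costs at most $\max_f\beta_f$ per packet, and only lowers later loads. ∎

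## VI. Quiet Lanes and the Relay Load

A lane $e$ is *quiet* if it is of at least one of the following kinds:

- *Reliable*: $p_e=1$.
- *Futile*: its packets have one slot left, and the link does not end at their destination.
- *Idle*: $z_e=0$ in every optimal solution of (3). Equivalently, the row $u_e$ belongs to $\mathcal B$.

By complementary slackness, a lane is idle if it is strictly suboptimal in the single-packet problem of [1] at optimal link prices. Let $m_\ell$ be the number of quiet lanes on $\ell$.

For each noise source $c$, choose a shortest-path forest. That is, for every active node $j$ with $0<\operatorname{dist}(c,j)<\infty$, choose a link $(i,j)$ with $\operatorname{dist}(c,i)=\operatorname{dist}(c,j)-1$. Let $\mu_\ell$ be the number of forests that use $\ell$. The *relay load* is
$$\rho:=\min_{\text{forests}}\ \max_\ell\ \mu_\ell/m_\ell,$$
with $0/0=0$. It is finite whenever each unreliable link into an active node has a quiet lane.

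## VII. Replacing Messages by Packet Counts

Assume that $\rho<\infty$, and fix forests attaining it. A messaging policy may depend discontinuously on its observations, so we cannot simply give it rounded data. Instead, the nodes will relay rounded data and use the seed to draw *virtual* observations consistent with them. The virtual network has exactly the law of the original one, and the real network follows it.

### A. Reduction to a finite horizon

**Lemma 2.** Some deterministic messaging policy $\pi$ earns expected reward $W\ge N(J^m_N-C)$ in slots $1,\dots,N$.

*Proof.* Let $W$ be the best expected reward of a messaging policy over $N$ slots. A deterministic policy attains it, since the seed can be fixed and there are finitely many deterministic policies.

Take any messaging policy and any window of $N$ slots. Packets that arrived before the window contribute at most $CN$ during it. The expected reward of the remaining packets can be earned from an empty network, as follows. A state determines a packet's age, so old and new packets never share a move. Use the seed to simulate the history before the window, and the sequences $\xi_{e,t}$ of the old packets' moves. By nesting and induction on time, each node can compute all simulated observations in its cone. It can therefore treat the new packets as the original policy would.

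Each window thus yields at most $W+CN$, and so $J^m_N\le W/N+C$. ∎

### B. An ideal system

Fix integers $N\ge2$ and $q\ge4$. Put $p=\min_ep_e$ and
$$\lambda=\sqrt{2\log N},\qquad h=\lceil3\lambda/p\rceil,\qquad Q=\lceil q^\rho\rceil,\qquad w=\lceil4C_0\lambda\sqrt N/q\rceil.$$
Here $C_0\ge\max_\ell\sqrt{C_\ell}$ also bounds the summands of every $a_f(t)$. Give a move with $s$ slots left the *reserve*
$$L_e=4h^2Q^2\lceil8|\mathcal M|/p\rceil^{s},\qquad\text{and put}\quad R=\sum_eL_e\le Cq^{2\rho}\log N.$$
For now assume that
$$R\le NC_\ell\ \text{ for all }\ell,\qquad R\le NA_f-C_0\lambda\sqrt N\ \text{ for all }f.\tag{5}$$

We first define the allocations $u(t)$ on a frame of slots $1-\Delta,\dots,N$, without regard to stocks or to who knows what. Slots $t\le0$ are a warm-up. In them, $u_e(t)=L_e$ for moves of age at most $t+\Delta-1$, and $u_e(t)=0$ for the others.

For $t\ge1$, let $\hat a_f(t)$ and $\hat y_e(t)$ be $a_f(t)$ and $y_e(t)$ rounded down to multiples of $w$. The *symbol* of such an observation is $\hat a_f(t)/w$ or $\hat y_e(t)/w$, reduced modulo $q$. A virtual network, marked by tildes, starts empty in slot 1 and is operated by $\pi$. Slot $t\ge1$ has four steps.

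**Step 1: virtual arrivals.** Using fresh randomness from the seed, draw $\tilde a_f(t)$ from the conditional law of $a_f(t)$ given $\hat a_f(t)$. The virtual network now has stocks $\tilde x(t)$, and $\pi$ prescribes allocations $\tilde u(t)$.

**Step 2: provisional allocation.** Define a lower bound $\hat x_\sigma(t)$ on the real stock. For an initial state it is $\hat a_f(t)$. For other states it is $0$ when $t=1$. When $t>1$ it is given by (1), with $y_e$ replaced by $\hat y_e$ and $u_e-y_e$ replaced by $(u_e-\hat y_e-w)^+$. Put $\delta_\sigma=(\tilde x_\sigma-\hat x_\sigma)^+$ and
$$v_e=L_e+(\tilde u_e-\delta_{\sigma(e)}-R)^+,\tag{6}$$
except that $v_e=L_e$ on futile lanes.

**Step 3: encoding.** For each source $c$ whose forest uses $\ell=(i,j)$, take the symbol of the observation of $c$ made at time $t-\operatorname{dist}(c,i)$. Use $0$ if there is no such symbol. Since $q^{\mu_\ell}\le Q^{m_\ell}$, these symbols can be written as one digit modulo $Q$ for each quiet lane of $\ell$.

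- On a reliable lane, let $u_e$ be the largest integer at most $v_e$ that is congruent to the digit.
- On any other quiet lane, let $u_e=(hn)^2$, where $n$ is the largest integer congruent to the digit with $hn\le\sqrt{v_e}$.
- On all remaining moves, let $u_e=v_e$.

In the second case $\sqrt{u_e}>\sqrt{v_e}-hQ$, while $\sqrt{v_e}\ge2hQ$. It follows that $L_e/4\le u_e\le v_e$ in all cases, and that
$$v_e-u_e\le Q\ \text{ in the first case},\qquad v_e-u_e\le2hQ\sqrt{v_e}\ \text{ in the second}.\tag{7}$$

**Step 4: virtual outcomes.** Consider a Bernoulli$(p_e)$ sequence, conditioned on the sum of its first $u_e(t)$ terms rounding down to $\hat y_e(t)$. Using fresh randomness from the seed, draw $\tilde y_e(t)$ from the resulting law of the sum of its first $\tilde u_e(t)$ terms.

Given the past, the $\tilde y_e(t)$ are independent Binomial$(\tilde u_e(t),p_e)$ variables, and the virtual arrivals have the correct law. The virtual network therefore has exactly the law of the network operated by $\pi$.

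### C. Silent implementation

Let $\mathcal G$ be the event that, throughout the frame and for all $f$ and $e$,
$$|a_f(t)-NA_f|\le C_0\lambda\sqrt N,\qquad |y_e(t)-p_eu_e(t)|\le\lambda\sqrt{u_e(t)}.$$
By Hoeffding's inequality, each of these fails with probability at most $2N^{-4}$. Hence $\mathbb P(\mathcal G^c)\le CN^{-3}$.

**Lemma 3.** The ideal allocations always respect the link capacities. On $\mathcal G$ they also respect the stocks, and each active node can compute its allocations from the seed and its own observations.

*Proof.* *Capacities.* If all the positive parts in (6) vanish on $\ell$, its load is at most $R$. Otherwise its load is at most $\sum_{e\text{ on }\ell}\tilde u_e$. Both are at most $NC_\ell$. Warm-up loads are at most $R$.

*Stocks.* In the same way,
$$\sum_{\sigma(e)=\sigma}v_e\le\max\Big\{\sum_{\sigma(e)=\sigma}L_e,\ \hat x_\sigma\Big\}.$$
Since $\hat x_\sigma\le x_\sigma$, it suffices to check that the reserves are in stock. For initial states this follows from (5). Every other state is $\sigma^+(e)$ for some $e$, because failure leads to the same state as holding. On $\mathcal G$, a move with $u_e\ge L_e/4\ge h^2$ yields
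$$y_e\ge pu_e/2\ge pL_e/8\ge|\mathcal M|\,L_{e'}$$
for each move $e'$ from $\sigma^+(e)$. Thus the reserves are in stock whenever they are used, including during the warm-up.

*Decoding.* Suppose that all nodes have followed the ideal system before slot $t$. The digit on a reliable lane is $y_e\bmod Q$. On another quiet lane, $\mathcal G$ gives
$$\big|\sqrt{y_e/p_e}-hn\big|=\frac{|y_e/p_e-u_e|}{\sqrt{y_e/p_e}+\sqrt{u_e}}\le\frac\lambda p\le\frac h3.$$
The receiver therefore recovers $n$, and hence the digit. Consequently, at time $t$ each active node holds the symbols of all noise observations in its cone.

It now processes its cone in chronological order. The ideal quantities $u_e(t')$ and $\tilde u_e(t')$ depend only on the seed and the rounded observations in the cone of $(i(e),t')$. By nesting, the node has already computed them when it comes to $y_e(t')$.

If $p_e=1$, this determines $y_e(t')$. Otherwise $y_e(t')$ is within $qw/4$ of the known number $p_eu_e(t')$. Then $\hat y_e(t')/w$ is one of at most $q/2+2\le q$ known consecutive integers, and the symbol identifies it. Arrivals are recovered in the same way. The seed then gives the virtual observations, and finally the node's own allocation for slot $t$. ∎

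### D. The loss

**Lemma 4.** The expected reward of the ideal system in slots $1,\dots,N$ is at least $W-CN\big(w+R+hQ\sqrt{G_N}\big)$.

*Proof.* Put $g_e=(\tilde u_e-u_e)^+$. Lengthening a Bernoulli sequence from $u_e$ to $\tilde u_e$ terms adds at most $g_e$ successes and at most $g_e$ failures, while shortening it adds none. Step 4 therefore gives
$$\tilde y_e\le\hat y_e+w+g_e,\qquad \tilde u_e-\tilde y_e\le(u_e-\hat y_e-w)^++w+g_e.$$
For initial states, $\delta_\sigma\le w$. For the others, $\delta_\sigma(1)=0$ and
$$\delta_\sigma(t+1)\le2\sum_{e\text{ feeding }\sigma}\big(w+g_e(t)\big).$$
For a move that is not futile, (6) gives $g_e\le\delta_{\sigma(e)}+R+(v_e-u_e)$. Futile lanes feed no state and earn nothing.

Each backward step in these recursions adds one to the number of slots left. They therefore end within $\Delta$ steps, and
$$\sum_{t=1}^N\sum_{e\text{ not futile}}g_e(t)\le CN(w+R)+C\sum_{t=1}^N\sum_e\big(v_e(t)-u_e(t)\big).$$

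By (7) and $hQ\le\sqrt R$, a reliable or futile lane has $v_e-u_e\le2R$. On an idle lane, $v_e\le R+\tilde u_e$, and Lemmas 1 and 2 give $N^{-1}\sum_t\mathbb E\tilde u_e(t)\le C(G_N+1)$. By (7) and Jensen's inequality, the time average of $\mathbb E(v_e-u_e)$ on such a lane is at most $C(R+hQ\sqrt{G_N})$.

Finally, the expected reward falls short of $W$ by at most $\sum_{t,e}\beta_ep_e\,\mathbb Eg_e(t)$. ∎

**Theorem 1 (Value of Messages).** Suppose that $\rho<\infty$. For all integers $N\ge2$ and $q\ge4$,
$$J^m_N-J^s_N\le C\left(\frac{\sqrt{N\log N}}q+q^\rho\sqrt{G_N\log N}+q^{2\rho}\log N\right).\tag{8}$$
In particular,
$$J^m_N-J^s_N=O\big(N^{\theta(\rho)}\sqrt{\log N}\big).$$
If $G_N=O(N^{\rho/(2\rho+1)})$, then $J^m_N-J^s_N=O(N^{\rho/(2\rho+1)}\log N)$.

*Proof.* If (5) fails, then either $N\le C$ or $N\le Cq^{2\rho}\log N$. In both cases (8) follows from $J^m_N\le N\Phi$.

Otherwise, repeat the frame indefinitely, with fresh randomness from the seed each time. Each node performs the computation of Lemma 3. If the computation fails or gives an infeasible allocation, the node sends nothing. This is a feasible silent policy, and on $\mathcal G$ it agrees with the ideal system.

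The ideal reward in a frame is at most $CN^2$, so $\mathcal G^c$ costs $O(1/N)$ per frame. Dividing by $N+\Delta$ instead of $N$ costs $O(1)$ per slot. Lemmas 2 and 4 now give (8).

For the second claim, use $G_N\le C\sqrt N$ and take $q$ of order $N^{1/(4\rho+4)}$. For the third, take $q$ of order $N^{1/(4\rho+2)}$. ∎

## VIII. When the Square-Root Rate Can Be Beaten

Theorem 1 lets us study silent policies through messaging policies, whose information does not depend on the actions taken.

A *response* to a noise source $c$ is a square-summable sequence $k=(k(n))_{n\ge0}$ in $\mathbb R^{\mathcal M}$ such that
$$k_e(n)=0\quad\text{for }n<\operatorname{dist}(c,i(e)).$$
It describes how allocations change $n$ slots after a unit fluctuation, with no node reacting before the news can reach it. With $k(-1)=0$, its *residual* is
$$\varepsilon(n)=\big(\nu_c\mathbf 1_{\{n=0\}}-M_0k(n)-M_1k(n-1)\big)_{\mathcal B}.$$
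We call $c$ *absorbable* if $\inf_k\|\varepsilon\|=0$, where sequences carry the $\ell^2$ norm. Let $\mathcal N$ be the set of unreliable lanes that are not absorbable.

**Condition (A).** Every flow with nonconstant arrivals is absorbable, and some optimal solution of (3) vanishes on $\mathcal N$.

This condition does not involve $N$. We need one lemma for each kind of source. Let $n_0$ be the number of nodes, which exceeds every finite distance.

**Lemma 5.** Suppose that $c$ is not absorbable. Every messaging policy with timely-throughput $N\Phi-\Gamma$ satisfies
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E|\omega_c(t)|\le C\,\Gamma.$$

*Proof.* By orthogonal projection in $\ell^2$, there is a square-summable sequence $\varphi(n)$ of vectors supported on $\mathcal B$ with $\langle\varphi(0),\nu_c\rangle=1$ and
$$\big(M_0^{\mathsf T}\varphi(n)+M_1^{\mathsf T}\varphi(n+1)\big)_e=0\quad\text{whenever }n\ge\operatorname{dist}(c,i(e)).\tag{9}$$

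We can make $\varphi$ absolutely summable. For $n\ge n_0$, the equations (9) are time-invariant. Let $\mathcal V$ be the space of initial values of their square-summable solutions. The least-norm solution starting from $x\in\mathcal V$ depends linearly on $x$, and its tail is again a least-norm solution. It therefore equals $(F^nx)_{n\ge0}$ for a linear map $F:\mathcal V\to\mathcal V$. Since $F^nx\to0$ for all $x$, the spectral radius of $F$ is less than one. Replace the tail of $\varphi$ by the least-norm solution starting from $\varphi(n_0)$.

All the variables in (2) are bounded, so we may write
$$\begin{aligned}\sum_{n\ge0}\langle\varphi(n),S(t+n)\rangle={}&\text{constant}+\sum_{n,c'}\langle\varphi(n),\nu_{c'}\rangle\,\omega_{c'}(t+n)-\langle M_1^{\mathsf T}\varphi(0),u(t-1)\rangle\\&-\sum_{n\ge0}\langle M_0^{\mathsf T}\varphi(n)+M_1^{\mathsf T}\varphi(n+1),\,u(t+n)\rangle.\end{aligned}$$
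Let $\mathcal F$ be generated by the seed and all primitive variables except the one behind $\omega_c(t)$. Multiply the identity by
$$\psi=\operatorname{sgn}\omega_c(t)-\mathbb E[\operatorname{sgn}\omega_c(t)\mid\mathcal F]$$
and take expectations.

By (9), the last sum involves only allocations $u_e(t+n)$ with $n<\operatorname{dist}(c,i(e))$. Their cones do not contain the observation of $c$ at time $t$. By nesting and induction on time, they are $\mathcal F$-measurable, as is $u(t-1)$. All these terms, and the constant, therefore contribute zero.

Every noise in the identity other than $\omega_c(t)$ also contributes zero, because $\psi$ does not depend on the primitive variable behind it. What remains is $\mathbb E[\psi\,\omega_c(t)]=\mathbb E|\omega_c(t)|$. Since $|\psi|\le2$ and $S\ge0$,
$$\mathbb E|\omega_c(t)|\le2\sum_{n\ge0}\|\varphi(n)\|_\infty\sum_{r\in\mathcal B}\mathbb ES_r(t+n).$$
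Average over $t$, and apply (4) and the summability of $\varphi$. ∎

**Lemma 6.** Suppose that $c$ is absorbable. There is an $\alpha>0$ such that, for all $\gamma\in(0,1]$,
$$V(\gamma):=\inf_k\big(\|\varepsilon\|^2+\gamma\|k\|^2\big)\le C\gamma^\alpha.$$

*Proof.* The function $V$ is concave, and tends to $0$ as $\gamma\downarrow0$. We show that it is semialgebraic.

For $n\ge n_0$, the vector $k(n)$ ranges over a fixed coordinate subspace $\mathcal U$. Given $k(n_0)=x$, the least cost of the terms with $n>n_0$ is a positive semidefinite quadratic form $\Pi(x)$ on $\mathcal U$. It satisfies
$$\Pi(x)=\min_{x'\in\mathcal U}\big\{\|(M_0x'+M_1x)_{\mathcal B}\|^2+\gamma\|x'\|^2+\Pi(x')\big\}.$$
This equation has no other positive semidefinite quadratic solution. Indeed, iterating it along minimizers shows that any such solution is at least the optimal cost. Iterating it along an arbitrary square-summable sequence, which tends to zero, gives the reverse inequality.

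Thus $\Pi$, and then $V$, which requires only a further minimization over $k(0),\dots,k(n_0)$, are defined from $\gamma$ by first-order formulas over the reals. By the Tarski–Seidenberg theorem, $V$ is semialgebraic. By Łojasiewicz's inequality [17, Sec. 2.6], a continuous semialgebraic function on $[0,1]$ that vanishes at $0$ is $O(\gamma^\alpha)$ for some $\alpha>0$. ∎

**Theorem 2 (Dichotomy).**

1. If (A) fails, then both $N\Phi-J^m_N$ and $N\Phi-J^s_N$ are $\Theta(\sqrt N)$.
2. If (A) holds, then $N\Phi-J^m_N=O(N^{1/2-\eta})$ for some $\eta>0$. If in addition $\rho<\infty$, the same is true of $N\Phi-J^s_N$, possibly with a smaller $\eta$.

*Proof of 1.* The upper bounds are in Lemma 1. For the lower bound, take a messaging policy with timely-throughput $N\Phi-\Gamma$.

A centered sum $Z$ of $n$ independent copies of a fixed bounded nonconstant variable has $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge\sqrt n/C$. So if some flow is not absorbable, Lemma 5 gives $\Gamma\ge\sqrt N/C$.

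Otherwise, every optimal solution uses $\mathcal N$. Then $\sum_{e\in\mathcal N}z_e+\Phi-\operatorname{val}(z)$ has a positive minimum on the feasible polytope. Applying this to the points $z$ in the proof of Lemma 1 gives
$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\sum_{e\in\mathcal N}\mathbb Eu_e(t)\ge N/C-\Gamma.$$
Since $u_e\le NC_\ell$, we have $\mathbb Eu_e(t)\le C\sqrt N\,\mathbb E\sqrt{u_e(t)}\le C\sqrt N\,\mathbb E|\omega_e(t+1)|$. Lemma 5 now yields $N/C-\Gamma\le C\sqrt N\,\Gamma$, and again $\Gamma\ge\sqrt N/C$.

*Proof of 2.* Let $z'$ be an optimal solution that vanishes on $\mathcal N$. By averaging optimal solutions, find one, $z^\circ$, that is slack in every row outside $\mathcal B$. Put
$$\gamma=N^{-1/5},\qquad z=(1-\gamma)z'+\gamma z^\circ.$$
By Lemma 6, there is an $\alpha>0$ such that each absorbable source has a response $k_c$ with $\|\varepsilon_c\|^2\le C\gamma^\alpha$ and $\|k_c\|^2\le C/\gamma$. Define the targets
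$$\bar u(t)=Nz+\sum_{c\text{ absorbable}}\ \sum_{n=0}^{t-1}k_c(n)\,\omega_c(t-n).$$

To obtain $u(t)$, each node performs four operations in order:

1. It replaces negative targets by zero.
2. It scales down the targets on each overloaded link to its capacity.
3. It scales down the targets in each overdrawn state to its stock.
4. It rounds down to integers.

By nesting and the definition of a response, this is a messaging policy.

For $t\ge2$, let $\bar S(t)$ be the expression (2) with $\bar u$ in place of $u$ and the same noises. Let $\zeta(t)$ be the sum of the negative parts of its entries. The first two operations change the targets by at most $C\zeta(t)$. Also,
$$\sum_{\sigma(e)=\sigma}\bar u_e(t)-x_\sigma(t)=-\bar S_\sigma(t)+\big(M_1(u(t-1)-\bar u(t-1))\big)_\sigma.$$
Hence
$$|u_e(t)-\bar u_e(t)|\le1+C\zeta(t)+\sum_{e'\text{ feeding }\sigma(e)}|u_{e'}(t-1)-\bar u_{e'}(t-1)|.$$
This recursion ends within $\Delta$ steps. Therefore, for $t>\Delta$,
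$$\|u(t)-\bar u(t)\|_1\le C\sum_{n=0}^{\Delta-1}\big(1+\zeta(t-n)\big).\tag{10}$$

It remains to bound $\mathbb E\zeta(t)$. For a row $r\in\mathcal B$,
$$\bar S_r(t)=\sum_{c\text{ absorbable}}\sum_{n=0}^{t-1}\varepsilon_{c,r}(n)\,\omega_c(t-n)+\sum_{e\in\mathcal N}\nu_{e,r}\,\omega_e(t).$$
The noises are uncorrelated, so the first sum has variance at most $CN\gamma^\alpha$. For $e\in\mathcal N$ we have $z_e\le C\gamma$, and hence
$$\mathbb E\omega_e(t)^2\le\mathbb Eu_e(t-1)\le\mathbb E\bar u_e(t-1)^+\le C\big(\gamma N+\sqrt{N/\gamma}\big)\le CN^{4/5}.$$
Thus $\mathbb E|\bar S_r(t)|\le C(N^{1/2-\alpha/10}+N^{2/5})$.

For $r\notin\mathcal B$, the variable $\bar S_r(t)$ has mean at least $\gamma N/C$ and variance at most $CN/\gamma$. The inequality $(a+Z)^-\le Z^2/(4a)$, valid for $a>0$, bounds its expected negative part by $C/\gamma^2=CN^{2/5}$.

Since $\mathbb E\bar u(t)=Nz$ and $z$ is optimal, (10) gives
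$$G_N\le C\big(N^{1/2-\alpha/10}+N^{2/5}\big).$$
The claim for silent policies follows from Theorem 1. ∎

When (A) holds and $\rho<\infty$, a silent policy is therefore within $O(N^{1/2-\eta})$ of the *centralized* optimum. When (A) fails, the lower bound is relative to $N\Phi$, which centralized policies may also miss by order $\sqrt N$.

## IX. Illustrative Examples and Matching Lower Bounds

### A. A family of networks

Fix integers $d,m\ge1$. Every node has a level, and every link raises the level by one. The deadline of a flow is the difference between the levels of its destination and its source. A packet may be transmitted only along the routes of its flow, and only while it can still be on time. Unless stated otherwise, links are reliable and have capacities too large to be reached. A *new path* is one whose interior nodes are used for nothing else.

Node 1 has level 0 and Node 2 has level 1. Link $(1,2)$ has success probability $1/2$, and is the only link entering either node.

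*Bottlenecks.* For $i=1,\dots,d$, there is a path $2\to P_i\to P_i'$ whose two links have capacity $N$. Three flows use it:

| Flow | Arrivals per slot | Weight | Route |
|---|---|---|---|
| Cross | $X_i\sim\text{Binomial}(N,1/2)$ at Node 1 | 2 | a new path to $P_i$, then to $P_i'$ |
| Long | $N$ at Node 2 | 2 | $2\to P_i\to P_i'$ |
| Short | $N$ at Node 2 | 1 | $2\to P_i$ |

*Side flows.* There is a path $1\to B_1\to\dots\to B_{m+1}$ whose links $(B_j,B_{j+1})$ have capacity $2N$. A *trunk* flow of weight $2m$, with $X_0$ arrivals per slot, traverses the whole path. For $j=1,\dots,m$, side flow $j$ has $N$ arrivals at Node 1, weight 2 and destination $B_{j+1}$. It has two routes:

- The *main route* is a new path to $B_j$ followed by $(B_j,B_{j+1})$. For $j=1$, the new path is the link $(1,B_1)$.
- The *detour* is $(1,2)$ followed by a new path to $B_{j+1}$.

Thus $(1,2)$ has exactly $m$ lanes. We consider three variants:
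$$\text{(a) }X_0=N,\qquad\text{(b) }X_0\sim\text{Binomial}(2N,1/2),\qquad\text{(c) }X_0=2N.$$

Finally, add weightless one-hop flows with constant arrivals to every link other than $(1,2)$. They create reliable lanes, and change neither the rewards nor the information of Nodes 1 and 2. Add enough of them that the relay load is attained on $(1,2)$.

### B. The loss in one round

Round $t$ consists of the weighted packets that arrive at Node 1 in slot $t$ or at Node 2 in slot $t+1$. Different rounds never compete for a link. In a given round, let $U_i$ be the number of long packets sent to $P_i$. Let $K_j$ be the number of packets of side flow $j$ attempted on $(1,2)$, and let $Y_j$ be the number received. Put $Z=(X_0-N)^+$ and
$$D=\sum_{i=1}^d|X_i+U_i-N|+\sum_{j=1}^m|K_j-Z|.$$

**Lemma 7.** We have $J^m_N=J^c_N$, and under any policy the expected reward of a round is at most $J^c_N-\mathbb ED$. In variants (a), (b) and (c), the relay load is $d/m$, $(d+1)/m$ and $\infty$, respectively. In (a) and (c), $J^m_N=N\Phi$.

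*Proof.* The three flows of bottleneck $i$ earn at most
$$2\min(X_i+U_i,N)+N-U_i=2N+X_i-|X_i+U_i-N|.$$
Giving up a trunk packet loses $2m$, and makes room for at most $m$ side packets. The trunk and side flows therefore earn at most
$$2mX_0+\sum_j\big(2\min(N-K_j,N-Z)+2Y_j\big).$$
Now $2\,\mathbb EY_j=\mathbb EK_j$, and $2\min(N-K_j,N-Z)+K_j=2N-Z-|K_j-Z|$. The expected reward is thus at most
$$\mathbb E\Big[\sum_{i=1}^d(2N+X_i)+2mX_0+m(2N-Z)\Big]-\mathbb ED.$$
A messaging policy attains this with $D=0$. Node 1 takes $K_j=Z$ and reports the $X_i$, and Node 2 takes $U_i=N-X_i$.

The same calculation, with arrivals replaced by their means, solves (3). It shows that the lanes of $(1,2)$ are idle in (a) and (b), and that none of them is quiet in (c). It also shows that $J^m_N=N\Phi$ when $X_0$ is constant. The forests that use $(1,2)$ are exactly those of the flows with random arrivals. ∎

### C. What packet counts can convey

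We use two standard entropy bounds. First, an integer random variable $V$ has $H(V)\le\log(1+\mathbb E|V|)+2$. Second, no Binomial$(n,1/2)$ probability exceeds $(n+1)^{-1/2}$, so the entropy of this law is at least $\frac12\log(n+1)$.

**Lemma 8.** Let $K$ be a bounded nonnegative integer variable, and let $Y$ be Binomial$(K,1/2)$ given $K$. For every constant $z\ge0$,
$$I(K;Y)\le\log\big(1+\mathbb E|\sqrt K-\sqrt z|\big)+C.$$

*Proof.* Put $V=\lfloor\sqrt K\rfloor$. The first bound, applied to $V-\lfloor\sqrt z\rfloor$, gives $H(V)\le\log(1+\mathbb E|\sqrt K-\sqrt z|)+C$.

Given $V=n$, we have $n^2\le K\le n^2+2n$, and so the conditional mean of $|Y-\lfloor n^2/2\rfloor|$ is at most $2(n+1)$. Hence
$$H(Y\mid V=n)\le\log(n+1)+C,\qquad H(Y\mid K,V=n)\ge\tfrac12\log(n^2+1).$$
Thus $I(K;Y\mid V)\le C$, and $I(K;Y)\le H(V)+C$. ∎

**Theorem 3 (Sharpness).** For the networks above, as $N\to\infty$:

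1. In variant (a), $\rho=d/m$ and $J^c_N=J^m_N=N\Phi$, while
$$N^{\rho/(2\rho+1)}/C\ \le\ J^c_N-J^s_N\ \le\ CN^{\rho/(2\rho+1)}\log N.$$
Every silent policy that never uses an idle lane loses $\Omega(\sqrt N)$.
2. In variant (b), $\rho=(d+1)/m$ and $J^m_N-J^s_N=\Omega(N^{\theta(\rho-1/m)})$.
3. In variant (c), $\rho=\infty$ and $J^m_N-J^s_N=\Theta(\sqrt N)$.

*Proof.* The upper bounds follow from Theorem 1 and Lemmas 1 and 7.

For the lower bounds, fix a silent policy and a round. Condition on the seed, on the randomness of all earlier rounds, and on $X_0$. Then $X=(X_1,\dots,X_d)$ keeps its law, $K$ is a function of $X$, and $U$ is a function of $Y$. Let $\bar D$ be the conditional mean of $D$. All entropies below are taken under this conditioning.

The two entropy bounds give
$$H(X)\ge\frac d2\log N,\qquad H(X\mid Y)\le\sum_iH(X_i+U_i-N)\le d\log(1+\bar D)+C.$$
The $Y_j$ are independent given $K$, so $I(X;Y)\le\sum_jI(K_j;Y_j)$. Also,
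$$|\sqrt{K_j}-\sqrt Z|\le\min\Big\{\sqrt{|K_j-Z|},\ |K_j-Z|/\sqrt Z\Big\},$$
where the second entry is omitted if $Z=0$. Combining $H(X)=H(X\mid Y)+I(X;Y)$ with Lemma 8 and Jensen's inequality, we obtain
$$N^{d/2}\le C\,(1+\bar D)^d\Big(1+\min\big\{\sqrt{\bar D},\ \bar D/\sqrt Z\big\}\Big)^m.\tag{11}$$

In (a), the first entry of the minimum gives $\bar D\ge N^{d/(2d+m)}/C$, and $d/(2d+m)=\rho/(2\rho+1)$. If idle lanes are never used, then $I(X;Y)=0$ and $\bar D\ge\sqrt N/C$.

In (b), the central limit theorem shows that $Z\ge\sqrt N$ with probability bounded away from zero. On this event, (11) rules out $\bar D\le N^{1/4}$ for large $N$. It then gives $\bar D^{\,d+m}\ge N^{d/2+m/4}/C$, that is, $\bar D\ge N^{\theta(d/m)}/C$.

In (c), $Z=N$. If $\bar D\le\sqrt N$, the last factor in (11) is at most $2^m$. In either case $\bar D\ge\sqrt N/C$.

These bounds hold in every round, and Lemma 7 completes the proof. ∎

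Every rational number in $(0,1/2)$ has the form $d/(2d+m)$, so each is the exponent of the price of decentralization in some network. The case $d=m=1$ confirms the exponent $1/3$ of the Introduction. In variant (a) the truncated policy of [1], which never uses an idle lane, loses $\Theta(\sqrt N)$. Beating that rate requires sending packets where no optimal fluid solution sends them.

In variant (b), we may let $m\to\infty$ with $(d+1)/m=\rho$ fixed. This shows that $\theta(\rho)$ in Theorem 1 cannot be replaced by a smaller exponent, for any rational $\rho>0$.

## X. Conclusions and Future Work

In networks with finite relay load, control messages along the data links do not affect the optimal timely-throughput at order $\sqrt N$. Whether a silent policy can beat that order depends on whether fluctuations can be absorbed by the nodes that hear of them in time. Below that order the capacity to signal does matter, and it produces every rational exponent in $(0,1/2)$.

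Three questions remain open. Our upper and lower bounds agree in their exponents, but not in their exact order. The relay load gives the worst-case exponent, and a particular network may do better. Finally, when $\rho=\infty$, information has to be superimposed on unreliable lanes that carry useful traffic. Variant (c) shows that Condition (A) is then no longer sufficient for silent policies, and we do not know what replaces it.
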